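\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\xbar}{\bar X}
\newcommand{\mbar}{\bar m}
\newcommand{\se}{\mathrm{se}}

\title{Inference with the Upper Confidence Bound Algorithm\\ under a Common Time Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Upper Confidence Bound (UCB) algorithm is stable: its pull counts are asymptotically deterministic, and Wald statistics computed from its data are asymptotically standard normal. We ask what remains of this when one time trend is added to the rewards of all arms, so that no gap changes. We answer the question for arms with equal or nearly equal means. There is a sharp threshold: balanced allocation breaks down when the trend stays above its running average by more than half the exploration bonus. Below the threshold the Wald statistic is asymptotically normal with an explicit variance, which is at most one for falling trends and at least one for rising trends. For a fixed smooth falling trend with nonzero initial slope, the variance is $3/5$, whatever the shape and size of the trend. The statistic is then decided by roughly the first $T^{2/3}$ of the $T$ rounds, and it is blind to gaps of order $o(T^{-1/3}(\log T)^{-1/6})$, although every arm is stable. Stratifying the same data by time restores standard normal limits and power against gaps of order $T^{-1/2}$.
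\end{abstract}

\section{Introduction}
Bandit algorithms now run many experiments that were once run by fixed randomization, and the Upper Confidence Bound (UCB) algorithm is one of the standard choices. It adds an exploration bonus to the sample mean of each arm and pulls the arm with the largest total.

The resulting data are not independent and identically distributed. Khamaru and Zhang~\cite{KZ} showed that, to first order, this does not matter. The pull counts of UCB are \emph{stable}, arms with equal means are pulled equally often, and the usual Wald intervals have the right coverage. Their analysis assumes that the reward distributions never move. In practice the baseline drifts: supportive care improves during a clinical trial, and interest in a product fades during an online test. Such a drift affects all arms alike. It changes neither the gaps nor the best arm, and it is harmless to a design that visits the arms in turn.

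Since UCB also splits its pulls evenly between equal arms, one might expect it to share this protection. This paper shows that it does not, and determines what happens instead.

\subsection{Related work}
We review work on the stability of UCB, and then work on time trends.

\subsubsection{Stability of the UCB algorithm}
UCB rules go back to Lai and Robbins~\cite{LR} and Lai~\cite{Lai}; see also~\cite{ACF}. Kalvit and Zeevi~\cite{KaZ} proved that UCB divides its pulls evenly between tied optimal arms. Khamaru and Zhang~\cite{KZ} established stability for general gaps and used the theory of Lai and Wei~\cite{LW} to deduce asymptotic normality. Han, Khamaru and Zhang~\cite{HKZ} made these results quantitative. Chen and Lu~\cite{CL} showed that the counts of two tied arms fluctuate on the scale $T/\sqrt{\log T}$, and Wang, Chen and Lu~\cite{WCL} identified a bias of order $1/\sqrt{\log T}$ in the $Z$-statistic. All these results concern stationary rewards.

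\subsubsection{Time trends in adaptive experiments}
Drift is a long-standing objection to response-adaptive trials. Villar, Bowden and Wason~\cite{VBW} computed numerically how it inflates the type I error of several designs, and stratification by time is a classical remedy~\cite{KHC}. Zhang, Janson and Murphy~\cite{ZJM} gave a test for randomized batched bandits that tolerates a changing baseline. Qin and Russo~\cite{QR} constructed nonstationary examples in which a variant of UCB fails to find the best arm. Algorithms that identify the best arm under common shifts appear in~\cite{SBT,ZKA}, and Sahu and Wells~\cite{SW} study inference on current effects in nonstationary bandits. We are not aware of an earlier stability threshold, or an earlier limit law for the Wald statistic, for ordinary UCB under a common trend.

\subsection{Identical arms on a moving baseline: A closer look}
Take two identical arms, as in the opening example of~\cite{KZ}, and add a linear trend to both. Measure its total rise over the $T$ rounds in units of the final exploration bonus $\sqrt{2\log T/(T/2)}$, and call the result $\lambda$. The unit is small: it is about $0.007$ when $T=10^6$. Table~\ref{tab} shows what happens to the Wald statistic $Z$ that compares the arms.

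\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
 & fall of fixed size & $\lambda=-1$ & $\lambda=0$ & $\lambda=0.5$ & $\lambda=0.9$ & $\lambda>1$\\
\midrule
Arms stable & yes & yes & yes & yes & yes & no\\
Variance of the limit of $Z$ & $3/5$ & $4/5$ & $1$ & $7/5$ & $23/5$ & $|Z|\to\infty$\\
Size of the $5\%$ test & $0.011$ & $0.028$ & $0.05$ & $0.098$ & $0.36$ & $1$\\
\bottomrule
\end{tabular}
\caption{Limits as $T\to\infty$, from Corollaries~\ref{cor:linear} and~\ref{cor:fixed}. The test is two-sided.}
\label{tab}
\end{table}

In the first five columns the allocation is asymptotically even throughout the experiment. The usual explanation of trend bias, that the allocation shifts over time, therefore does not apply to first order. The effect comes from the fluctuations. A random imbalance of order $T/\sqrt{\log T}$, multiplied by a trend of order $\sqrt{\log T/T}$, is as large as the accumulated noise, and it feeds back into later choices. We are led to ask:
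\begin{center}
\emph{Which common trends leave UCB stable,\\ and what is then the law of the Wald statistic?}
\end{center}

\subsection{Contributions}
We treat any fixed number of arms with equal or nearly equal means. This is the regime that determines the size and local power of a test for differences among the arms.
\begin{itemize}
\item[(a)] We find the threshold at which a trend destroys balanced allocation (Theorem~\ref{thm:stab}).
\item[(b)] Below it, we show that a contrast of sample means behaves like a weighted mean with explicit deterministic weights, and we derive its limit law (Theorem~\ref{thm:clt}). This covers every bounded monotone trend below the threshold, with no smoothness assumption.
\item[(c)] We show that a fixed falling trend produces the universal variance $3/5$ and erases gaps far larger than the standard error (Corollary~\ref{cor:fixed}).
\item[(d)] We show that stratification recovers classical inference without any change to the algorithm (Theorem~\ref{thm:strat}).
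\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the results on stability and inference, and Section~\ref{sec:strat} treats stratification. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} lists open questions. The corollaries and technical lemmas are proved in the appendices.

\section{Problem set up}
\label{sec:setup}
Fix $K\ge2$. In round $t\le T$ the player pulls an arm $A_t\in[K]$ and observes
\[
X_t=\mu_{A_t}+m_t+\varepsilon_t .
\]
The arm effects $\mu=(\mu_1,\dots,\mu_K)^\top$ and the trend $m_1,\dots,m_T$ are deterministic and may depend on $T$. Given the past and $A_t=a$, the noise $\varepsilon_t$ has a law that depends only on $a$. This law has mean zero and variance $\sigma_a^2>0$, and satisfies $\Exs e^{x\varepsilon}\le e^{B^2x^2/2}$ for all real $x$. We write $\Delta=\max_a\mu_a-\min_a\mu_a$.

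Let $n_{a,t}$ and $\xbar_{a,t}$ be the number of pulls and the sample mean of arm $a$ after $t$ rounds, and let $\xbar_t=(\xbar_{1,t},\dots,\xbar_{K,t})^\top$. The algorithm is that of~\cite{KZ}. It pulls each arm once, and for $t\ge K$ it chooses
\begin{equation}
A_{t+1}\in\arg\max_a U_{a,t},\qquad U_{a,t}=\xbar_{a,t}+\frac{b}{\sqrt{n_{a,t}}},\qquad b=\sqrt{2\log T}.
\end{equation}
The order of the first $K$ pulls is uniformly random, and so is the breaking of ties.

\subsection{Arm-pull stability and the Wald statistic}
\begin{definition}[\cite{KZ}]
Arm $a$ is \emph{stable} if $n_{a,T}/n_a^\star\to1$ in probability for some deterministic $n_a^\star\to\infty$.
\end{definition}
A \emph{contrast} is a fixed nonzero $u\in\mathbb R^K$ with $\sum_au_a=0$. Its value $u^\top\mu$ is unaffected by the trend. The Wald statistic for the hypothesis $u^\top\mu=0$ is
\[
Z_t(u)=\frac{u^\top\xbar_t}{\se_t(u)},\qquad \se_t(u)^2=\sum_a\frac{u_a^2\sigma_a^2}{n_{a,t}} .
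\]
By Slutsky's theorem, the $\sigma_a$ may be replaced by consistent estimates in all our limit laws.

The trend enters our results through one sequence. Let $\mbar_t=t^{-1}\sum_{s\le t}m_s$, and set
\begin{equation}
\beta_t=\frac b2\sqrt{\frac Kt},\qquad \rho_t=\frac{m_t-\mbar_t}{\beta_t},\qquad \kappa_t=\frac1{1-\rho_t}\quad\text{(when $\rho_t<1$)}.
\end{equation}
Here $\beta_t$ is half the bonus of an arm that has been pulled $t/K$ times. On average, one more pull raises the index of such an arm in proportion to $m_t-\mbar_t$, through its sample mean. It lowers the index in proportion to $\beta_t$, through its bonus. The number $\rho_t$ is the ratio of these two effects.

\section{Main results}
\label{sec:main}
We use the following conditions. The constants $C_0<\infty$ and $\eta\in(0,1)$ do not depend on $T$, and $t$ ranges over $[T]$.
\begin{subequations}
\begin{align}
&\textstyle\sum_{s<T}|m_{s+1}-m_s|\le C_0,\label{A1}\\
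&\rho_t\le1-\eta,\label{A2}\\
&\textstyle\sum_{t\le s<2t\wedge T}|\kappa_{s+1}-\kappa_s|\le C_0\,\kappa_t,\label{A3}\\
&\textstyle\Delta\sum_{s\le T}\kappa_s/\sqrt s\le C_0.\label{A4}
\end{align}
\end{subequations}
The essential condition is~\eqref{A2}, which every nonincreasing trend satisfies. Condition~\eqref{A4} says that the arms are nearly tied. Under~\eqref{A2} it allows $\Delta=O(T^{-1/2})$, and for falling trends it can allow much larger gaps. The regularity condition~\eqref{A3} is automatic in the main cases.

\begin{lemma}
\label{lem:mono}
Assume~\eqref{A2}. If the trend is monotone, or has total variation $O(\sqrt{\log T/T})$, then~\eqref{A3} holds with a suitable constant.
\end{lemma}

Our first theorem locates the threshold at $\rho=1$.

\begin{theorem}
\label{thm:stab}
\textup{(a)} Assume~\eqref{A1}--\eqref{A4}. There is a constant $C$ such that, with probability tending to one,
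\begin{equation}
\label{eq:balance}
\Big|n_{a,t}-\frac tK\Big|\le 1+Ct\,\frac{\log\log T}{\sqrt{\log T}}\qquad\text{for all }a\in[K],\ t\le T .
\end{equation}
In particular, every arm is stable.

\textup{(b)} Assume~\eqref{A1} and $\Delta=0$. Suppose there is $s=s_T\le T/(1+\eta)$ such that $\rho_t\ge1+\eta$ for $s\le t\le(1+\eta)s$. Then, for some constant $c>0$,
\[
\Prob\Big(\max_{s\le t\le(1+\eta)s}\ \max_a\Big|\frac{n_{a,t}}t-\frac1K\Big|\ge c\Big)\to1 .
\]
\end{theorem}

For a nondecreasing trend, $\sqrt t\,\rho_t$ is nondecreasing; see~\eqref{eq:R} below. Part~(b) then applies as soon as $\rho_s\ge1+\eta'$ in a single round $s\le(1-\eta')T$, for some fixed $\eta'>0$. The threshold does not involve the noise level, and there is no corresponding threshold for falling trends.

\subsection*{Comparison to prior work}
With no trend, part~(a) recovers the equal sharing of nearly tied arms found in~\cite{KaZ,KZ}. The proof in~\cite{KZ} uses that each sample mean lies within a negligible fraction of the bonus from its target, so it tolerates trends of size $o(\sqrt{\log T/T})$. Theorem~\ref{thm:stab} concerns trends that are comparable to the bonus or polynomially larger. For these, a sample mean depends on when its arm was pulled, and the whole allocation path has to be followed.

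\subsection{Statistical inference}
Let $\alpha_t=\kappa_t\big(1-\sqrt{1-1/t}\big)$, and define
\begin{equation}
\label{eq:weights}
w_t=\kappa_t\sqrt{\frac Tt}\prod_{t<j\le T}(1-\alpha_j),\qquad G_T=\frac1T\sum_{t\le T}w_t,\qquad V_T=\frac1T\sum_{t\le T}w_t^2 .
\end{equation}
With no trend, every $w_t$ equals one.

\begin{theorem}
\label{thm:clt}
Assume~\eqref{A1}--\eqref{A4}, and let $u$ be a contrast. Then
\begin{equation}
\label{eq:repr}
u^\top\xbar_T=\frac1T\sum_{t\le T}w_t\big(u^\top\mu+Ku_{A_t}\varepsilon_t\big)+o_p(T^{-1/2}).
\end{equation}
The sequence $V_T$ is bounded, and along any subsequence on which $V_T\to V$,
\begin{equation}
\label{eq:clt}
\frac{u^\top\xbar_T-G_T\,u^\top\mu}{\se_T(u)}\ \stackrel d\to\ \Ncal(0,V).
\end{equation}
Moreover, $V_T\le1$ if $m_t\le\mbar_t$ for all $t$, and $V_T\ge1$ if $m_t\ge\mbar_t$ for all $t$.
\end{theorem}

In particular, when all arms have the same mean, the Wald test is asymptotically conservative under \emph{every} bounded nonincreasing trend. The factor $G_T$ describes how the trend rescales a true effect. We now evaluate the limits in two cases.

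\subsubsection*{Linear trends of critical size}
\begin{corollary}
\label{cor:linear}
Let $m_t=\lambda\sqrt{2K\log T/T}\cdot t/T$, with $\lambda\in\mathbb R$ fixed.

\textup{(a)} If $\lambda<1$ and $\Delta=O(T^{-1/2})$, then every arm is stable and~\eqref{eq:clt} holds with
\[
V=1+\frac{2\lambda}{5(1-\lambda)} .
\]

\textup{(b)} If $\lambda>1$ and $\Delta=0$, then Theorem~\ref{thm:stab}\textup{(b)} applies. If also $K\le4$, then $K-1$ of the arms receive $(\lambda^{-2/3}+o_p(1))T/K$ pulls each, and the remaining arm, which is uniformly distributed, receives the rest. No arm is then stable, and the Wald statistic comparing that arm with any other tends to infinity in probability.
\end{corollary}

\subsubsection*{Trends of fixed size}
\begin{corollary}
\label{cor:fixed}
Let $m_t=f(t/T)$, where $f\in C^1[0,1]$ is monotone and $f'(0)\ne0$. Let $\tau=(T^2\log T)^{1/3}$.

\textup{(a)} Suppose $f$ is nonincreasing and $\Delta=O(\tau^{-1/2})$. Then every arm is stable, and~\eqref{eq:clt} holds with $V=3/5$ and $G_T\asymp\sqrt{\tau/T}$. Furthermore, $Z_T(u)-Z_t(u)\to0$ in probability whenever $t\le T$ and $t/\tau\to\infty$. If $\Delta=o(\tau^{-1/2})$, then
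\[
Z_T(u)\ \stackrel d\to\ \Ncal(0,3/5).
\]

\textup{(b)} Suppose $f$ is nondecreasing and $\Delta=0$. For some constant $C$, with probability tending to one, a single arm receives all pulls after round $C\tau$. The Wald statistic comparing it with any other arm tends to infinity in probability.
\end{corollary}

To see what part~(a) means, take two arms with gap $T^{-0.4}$. Each receives $(1/2+o_p(1))T$ pulls, and the gap is of order $T^{0.1}$ standard errors. Yet the power of the $5\%$ test tends to $0.011$, and the coverage of the Wald interval tends to zero. The algorithm pulls the better arm slightly later, on a lower baseline, by just enough to cancel its advantage.

\section{Can we recover classical inference?}
\label{sec:strat}
Below the threshold, the information missing from the sample means is still present in the data. Put $T_j=\lceil jT/J\rceil$, and divide the rounds into the strata $(T_j,T_{j+1}]$, $0\le j<J$. Let $\xbar_a^{(j)}$ be the sample mean of arm $a$ in stratum $j$, set to zero if the arm is not pulled there. Define
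\[
\tilde\mu_a=\frac1J\sum_{j=0}^{J-1}\xbar_a^{(j)} .
\]
We need one more condition, which excludes large abrupt drops:
\begin{equation}
\label{A5}
\sum_{t\le s<2t\wedge T}|m_{s+1}-m_s|\le C_0\,\beta_t/\kappa_t\qquad\text{for all }t\le T.
\end{equation}

\begin{theorem}
\label{thm:strat}
Assume~\eqref{A1}--\eqref{A3}, \eqref{A5} and $\Delta=O(T^{-1/2})$. If $J\to\infty$ and $J\le(\log T)^{1/4}$, then for every contrast $u$,
\[
\frac{u^\top\tilde\mu-u^\top\mu}{\se_T(u)}\ \stackrel d\to\ \Ncal(0,1).
\]
\end{theorem}

The estimator needs no knowledge of the trend. Its asymptotic variance is that of an equal-allocation experiment with no trend.

\subsubsection*{Condition on the trend}
We have $\beta_t/\kappa_t=\beta_t+\mbar_t-m_t\ge\eta\beta_T$. So~\eqref{A5} holds for every trend of total variation $O(\sqrt{\log T/T})$ that satisfies~\eqref{A2}, including those of Corollary~\ref{cor:linear}(a). It also holds for the trends of Corollary~\ref{cor:fixed}(a), where $\mbar_t-m_t\asymp t/T$ for $t\ge2$.

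\subsubsection*{Condition on $J$}
In a randomized batched design, assignment within a stratum is independent of time, and this justifies stratification. UCB keeps reacting to the trend within each stratum. We let $J$ grow to remove this effect, and we let it grow slowly so that each stratum remains balanced.

\section{Proofs of Theorems}
\label{sec:proofs}
Throughout, $T$ is large, and $C,c$ are positive constants that do not depend on $T$ or on the round. Put
\[
g=\log\log T,\qquad \delta=g\,b^{-1/3},\qquad t_0=\lceil b^{4/3}\rceil ,
\]
so that $g^2/b\le\delta\to0$. Adding a constant to every $\mu_a$ changes neither the allocation nor the contrasts. We therefore assume $\sum_a\mu_a=0$. Write
\begin{gather*}
I_{a,t}=1\{A_t=a\},\qquad p_{a,t}=\frac{n_{a,t}}t,\qquad z_{a,t}=\frac{b\sqrt K}2\Big(p_{a,t}-\frac1K\Big),\\
M_{a,t}=\sum_{s\le t}I_{a,s}\varepsilon_s,\qquad M_t=\sum_{s\le t}\varepsilon_s,\qquad \xi_{a,t}=\Big(I_{a,t}-\frac1K\Big)\varepsilon_t+\frac{\mu_a}K .
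\end{gather*}
Under~\eqref{A2}, we also write
\[
\gamma_t=\frac{\kappa_t}{\sqrt t},\qquad \Phi_{s,t}=\prod_{s<j\le t}(1-\alpha_j),\qquad k_{s,t}=\Phi_{s,t}\gamma_s,\qquad \zeta_{a,t}=\sum_{s\le t}k_{s,t}\,\xi_{a,s}.
\]
Thus $w_s=\sqrt T\,k_{s,T}$. The pooled mean and the pooled index are
\begin{equation}
\label{eq:pooled}
\xbar_{\bullet,t}=\sum_ap_{a,t}\xbar_{a,t}=\mbar_t+\sum_ap_{a,t}\mu_a+\frac{M_t}t,\qquad
U_{\bullet,t}=\sum_ap_{a,t}U_{a,t}=\xbar_{\bullet,t}+\frac b{\sqrt t}\sum_a\sqrt{p_{a,t}} .
\end{equation}
We will use the identities
\begin{equation}
\label{eq:R}
R_t:=t(m_t-\mbar_t)=\sum_{j=2}^t(j-1)(m_j-m_{j-1}),\qquad \sqrt t\,\rho_t=\frac{2R_t}{b\sqrt K}.
\end{equation}
Finally, if arm $a$ is pulled in round $j>K$ and $n=n_{a,j}$, then
\begin{equation}
\label{eq:step}
n(U_{a,j}-U_{a,j-1})=X_j-\xbar_{a,j-1}-h_n,\qquad h_n=nb\Big(\frac1{\sqrt{n-1}}-\frac1{\sqrt n}\Big)\in\Big[\frac b{2\sqrt n},\frac{2b}{\sqrt n}\Big].
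\end{equation}

\subsection{Proof of Theorem~\ref{thm:stab}}
We rely on three lemmas, proved in Appendix~\ref{app:lemmas}. Let $\omega_s=\sqrt s\,(1+\Delta\sqrt s)$.

\begin{lemma}
\label{lem:kernel}
Under~\eqref{A1}--\eqref{A4}, we have $\max_sk_{s,T}\to0$, and for all $t\le T$,
\begin{gather}
\sum_{s\le t}\Phi_{s,t}\alpha_s=1,\qquad \sum_{s\le t}k_{s,t}^2=1+2\sum_{s\le t}\Phi_{s,t}^2\,\alpha_s(\kappa_s-1)\le C,\label{eq:var}\\
\max_{s\le t}\omega_sk_{s,t}+\sum_{s<t}\omega_s|k_{s+1,t}-k_{s,t}|\le C.\label{eq:kernel}
\end{gather}
Also $0<\Phi_{s,t}\le1$ for $1\le s\le t$, and $\Phi_{s,t}\ge c$ if in addition $t\le2s$.
\end{lemma}

\begin{lemma}
\label{lem:noise}
Let $\good$ be the event that, for all $a$ and all $0\le s<t\le T$,
\begin{equation}
\label{eq:good}
|M_{a,t}|\le g\sqrt t,\qquad |\varepsilon_t|\le g\,t^{1/4},\qquad M_t-M_s\le\frac\eta2\beta_t(t-s)+\frac{g^2\sqrt t}b .
\end{equation}
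Then $\Prob(\good)\to1$. Under~\eqref{A1}--\eqref{A4}, the event $\good'=\good\cap\{\max_{a,t}|\zeta_{a,t}|\le g\}$ also has probability tending to one.
\end{lemma}

\begin{lemma}
\label{lem:env}
For $K\le t\le T$, let $L_t=\min_{K\le s\le t}\max_aU_{a,s}$.

\textup{(i)} If $U_{a,t}>L_t$, then every other index at time $t$ is at most $L_t$. Moreover, there is $s\in[K,t)$ with $U_{a,s}=L_t$ and $A_{s+1}=\dots=A_t=a$.

\textup{(ii)} If~\eqref{A1} holds and $\Delta\le C_0$, then on $\good$ we have $n_{a,t}(L_t-U_{a,t})\le Cg\,t^{1/4}+2b/\sqrt{n_{a,t}}$ for every $a$.
\end{lemma}
Since $\kappa_1=1$, condition~\eqref{A4} implies $\Delta\le C_0$.

\subsubsection{Proof idea}
We compute $n_{a,t}(\xbar_{a,t}-\xbar_{\bullet,t})$ in two ways: from the reward model, and from the near equality of the indices. Together these show that $z_{a,t}$ obeys a linear recursion, up to an error that is small as long as the allocation is balanced. The solution of the recursion is $\zeta_{a,t}$, which is small enough to keep the allocation balanced. An induction on $t$ closes the argument.

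Linearizing the equality of the indices follows Chen and Lu~\cite{CL}; in their stationary setting it yields an algebraic equation. The comparison of indices in the first rounds follows~\cite{KZ}. The lower envelope $L_t$ is a classical tool for index policies~\cite{Man}. Until Section~\ref{sec:super}, we assume~\eqref{A1}--\eqref{A4} and work on $\good'$.

\subsubsection{An exact recursion}
Define
\[
D_{a,t}=\sum_{s\le t}(m_s-\mbar_t)I_{a,s},\qquad E_{a,t}=\sqrt t\,z_{a,t}-D_{a,t}-\sum_{s\le t}\xi_{a,s}.
\]
For $t\ge2$ we have $\mbar_t-\mbar_{t-1}=(m_t-\mbar_t)/(t-1)$ and $p_{a,t}-p_{a,t-1}=(I_{a,t}-p_{a,t-1})/t$. Hence
\[
D_{a,t}-D_{a,t-1}=(m_t-\mbar_t)(I_{a,t}-p_{a,t-1})=\sqrt t\,\rho_t\,(z_{a,t}-z_{a,t-1}).
\]
Taking differences in the definition of $E_{a,t}$ now gives
\[
\sqrt t\,(1-\rho_t)(z_{a,t}-z_{a,t-1})+(\sqrt t-\sqrt{t-1})\,z_{a,t-1}=\xi_{a,t}+E_{a,t}-E_{a,t-1},
\]
that is,
\begin{equation}
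\label{eq:rec}
z_{a,t}=(1-\alpha_t)z_{a,t-1}+\gamma_t\big(\xi_{a,t}+E_{a,t}-E_{a,t-1}\big).
\end{equation}
The process $\zeta_{a,t}$ satisfies~\eqref{eq:rec} without the $E$ terms, and $\zeta_{a,1}=\xi_{a,1}$. Reversing the calculation gives
\begin{equation}
\label{eq:zeta}
\sqrt t\,\zeta_{a,t}=\sum_{s\le t}\xi_{a,s}+\sum_{s=2}^t\sqrt s\,\rho_s(\zeta_{a,s}-\zeta_{a,s-1}).
\end{equation}

\subsubsection{The first $t_0$ rounds}
Let $H_t=\max_{s\le t}\max_{a,a'}(n_{a,s}-n_{a',s})$. In the definition of $D_{a,t}$ we may replace $I_{a,s}$ by $I_{a,s}-1/K$. Summation by parts and~\eqref{A1} then give
\begin{equation}
\label{eq:DH}
|D_{a,t}|\le2C_0H_t .
\end{equation}
We claim that $H_t\le1+C_1gt/b$ for all $t\le t_0$, for some constant $C_1\ge3$.

This is clear for $t\le K$. Suppose it holds for some $t\in[K,t_0)$. For large $T$ we then have $H_t\le\min\{1+t/(2K),\,2\sqrt t\}$. Since $n_{a,t}\ge\max\{1,\,t/K-H_t\}$, it follows that $n_{a,t}\ge t/(4K)$ for all $a$. By~\eqref{A1}, $|\rho_s|\le C\sqrt s/b$, so $\kappa_s\to1$ uniformly for $s\le t_0$. Thus~\eqref{A4} gives $\Delta\sqrt{t_0}\le C$. Therefore
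\[
|\xbar_{a,t}-\mbar_t|=\Big|\mu_a+\frac{D_{a,t}+M_{a,t}}{n_{a,t}}\Big|\le\frac{C_2\,g}{\sqrt t},
\]
where $C_2$ does not depend on $C_1$. If $A_{t+1}=a$ and $n_{a,t}\ge n_{a',t}$, then $U_{a,t}\ge U_{a',t}$ yields
\[
\frac{b\,(n_{a,t}-n_{a',t})}{2t^{3/2}}\le\frac b{\sqrt{n_{a',t}}}-\frac b{\sqrt{n_{a,t}}}\le\frac{2C_2\,g}{\sqrt t}.
\]
So $H_{t+1}\le\max\{H_t,\,1+4C_2gt/b\}$. The claim follows with $C_1=\max\{3,4C_2\}$.

\subsubsection{The indices stay together}
For $t\ge t_0$, consider the hypothesis
\begin{equation}
\label{eq:hyp}
|n_{a,s}-s/K|\le1+C_1gs/b\qquad\text{for all $a$ and all }s\le t .
\end{equation}
We have just proved it for $t=t_0$. It implies $|p_{a,s}-1/K|\le Cg/b$ for $t/2\le s\le t$. We show that it also implies
\begin{equation}
\label{eq:spread}
\max_a|U_{a,t}-L_t|\le C\delta/\sqrt t .
\end{equation}

Lemma~\ref{lem:env}(ii) gives $\sqrt t\,(L_t-U_{a,t})\le C(gt^{-1/4}+b/t)\le C\delta$. For the other direction, suppose $U_{a,t}>L_t$, and take $s$ from Lemma~\ref{lem:env}(i). The other arms are not pulled during $(s,t]$, so~\eqref{eq:hyp} forces $s\ge t/2$. Fix $j\in(s,t]$. Arm $a$ has the largest index at time $j-1$, so $U_{a,j-1}\ge U_{\bullet,j-1}$. By~\eqref{eq:pooled} and~\eqref{eq:good},
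\[
\xbar_{a,j-1}\ge\xbar_{\bullet,j-1}+\frac b{\sqrt{j-1}}\Big(\sum_{a'}\sqrt{p_{a',j-1}}-\frac1{\sqrt{p_{a,j-1}}}\Big)\ge\mbar_{j-1}-\Delta-\frac{Cg}{\sqrt j}.
\]
Since $j\ge b$ and $\rho_j\le1$, we also have
\[
m_j-\mbar_{j-1}=\frac j{j-1}\rho_j\beta_j\le\rho_j\beta_j+\frac{Cg}{\sqrt j},\qquad h_{n_{a,j}}\ge\beta_j-\frac{Cg}{\sqrt j}.
\]
Substituting these bounds in~\eqref{eq:step} gives
\[
n_{a,j}(U_{a,j}-U_{a,j-1})\le\varepsilon_j-\frac{\beta_j}{\kappa_j}+2\Delta+\frac{Cg}{\sqrt j}\le\varepsilon_j-\frac\eta2\beta_j .
\]
For the last step, note that $1/\kappa_j\ge\eta$, and that $\omega_jk_{j,j}\le C$ gives $\Delta\le C/(\kappa_j\sqrt j)$. Both error terms are therefore at most $C(g/b)\beta_j/\kappa_j$.

By~\eqref{eq:good} and the monotonicity of $\beta$, each partial sum $\sum_{s<j\le i}(\varepsilon_j-\eta\beta_j/2)$ with $i\le t$ is at most $g^2\sqrt t/b$. The weights $1/n_{a,j}$ are positive and decreasing, so Abel's inequality gives
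\[
U_{a,t}-L_t=U_{a,t}-U_{a,s}\le\frac{g^2\sqrt t}{b\,n_{a,s+1}}\le\frac{C\delta}{\sqrt t}.
\]
This proves~\eqref{eq:spread}.

\subsubsection{Stability below the threshold}
Assume~\eqref{eq:hyp} for some $t\ge t_0$, and let $Q_{a,t}=n_{a,t}(\xbar_{a,t}-\xbar_{\bullet,t})$. From the definition of the indices,
\[
Q_{a,t}=n_{a,t}(U_{a,t}-U_{\bullet,t})+b\sqrt t\,\Big(p_{a,t}\sum_{a'}\sqrt{p_{a',t}}-\sqrt{p_{a,t}}\Big).
\]
The proportions sum to one, so $\sum_{a'}\sqrt{p_{a',t}}=\sqrt K+O(g^2/b^2)$. The last bracket thus equals $\frac{\sqrt K}2(p_{a,t}-1/K)+O(g^2/b^2)$. With~\eqref{eq:spread}, we obtain
\begin{equation}
\label{eq:Q}
Q_{a,t}=\sqrt t\,\big(z_{a,t}+O(\delta)\big).
\end{equation}
From the reward model, on the other hand,
\[
Q_{a,t}=D_{a,t}+M_{a,t}-p_{a,t}M_t+tp_{a,t}\Big(\mu_a-\sum_{a'}p_{a',t}\mu_{a'}\Big)=D_{a,t}+\sum_{s\le t}\xi_{a,s}+O\Big(\frac gb\big(g\sqrt t+t\Delta\big)\Big).
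\]
Comparing the two expressions gives $|E_{a,t}|\le C\delta\omega_t$. The hypothesis~\eqref{eq:hyp} also holds at all earlier times, so
\begin{equation}
\label{eq:E}
|E_{a,s}|\le C\delta\,\omega_s\qquad\text{for }t_0\le s\le t .
\end{equation}

We next compare $z$ and $\zeta$ at time $t_0$. By~\eqref{eq:R}, the sequence $\sqrt s\,\rho_s$ starts at zero and has variation at most $Ct_0/b$ on $[1,t_0]$. Summation by parts bounds the last sum in~\eqref{eq:zeta}, at time $t_0$, by $Cgt_0/b$. By~\eqref{eq:DH}, the same bound holds for $|D_{a,t_0}|$. Since $g\sqrt{t_0}/b\le2\delta$ and $\omega_{t_0}\le C\sqrt{t_0}$, we get $|z_{a,t_0}-\zeta_{a,t_0}|\le C\delta$.

Now solve~\eqref{eq:rec} from time $t_0$ and sum by parts:
\[
z_{a,t}-\zeta_{a,t}=\Phi_{t_0,t}(z_{a,t_0}-\zeta_{a,t_0})+k_{t,t}E_{a,t}-k_{t_0,t}E_{a,t_0}-\sum_{t_0\le s<t}(k_{s+1,t}-k_{s,t})E_{a,s}.
\]
By~\eqref{eq:kernel} and~\eqref{eq:E},
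\begin{equation}
\label{eq:couple}
|z_{a,t}-\zeta_{a,t}|\le C\delta .
\end{equation}
Hence $|z_{a,t}|\le2g$, and so $|n_{a,t}-t/K|\le3gt/b$. One round changes $n_{a,t}-t/K$ by at most one, so~\eqref{eq:hyp} holds for $t+1$ if $t<T$. By induction, \eqref{eq:hyp} and \eqref{eq:Q}--\eqref{eq:couple} hold on $\good'$ for all $t\in[t_0,T]$. This proves part~(a).

\subsubsection{Loss of balance above the threshold}
\label{sec:super}
Now assume only~\eqref{A1} and $\Delta=0$, and work on $\good$. Let
\[
\Theta_t=\mbar_t+\frac b{\sqrt t}\sum_a\sqrt{p_{a,t}},\qquad \theta_t=\mbar_t+2\beta_t .
\]
Then $\Theta_t\le\theta_t$ and $|U_{\bullet,t}-\Theta_t|\le Kg/\sqrt t$. Summing Lemma~\ref{lem:env}(ii) over the arms gives $L_s\le U_{\bullet,s}+C(gs^{1/4}+b)/s$. Call $t\ge K$ a \emph{switch} if $A_{t+1}\ne A_t$. By Lemma~\ref{lem:env}(i), no index exceeds $L_t$ at a switch, so $U_{\bullet,t}\le L_t\le L_s$ for $K\le s\le t$. For any sequence $s\to\infty$, we conclude that
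\begin{equation}
\label{eq:switch}
L_s\le\theta_s+o(\beta_s),\qquad\text{and}\qquad \Theta_t\le\theta_s+o(\beta_s)\ \text{ uniformly over switches }t\ge s .
\end{equation}

Take $s$ as in part~(b). Since $1\le\rho_s\le C\sqrt s/b$, we have $s\to\infty$. Suppose that all proportions stay within $c_0$ of $1/K$ on $[s,(1+\eta)s]$, where $c_0$ is a small constant. One arm cannot then take all the pulls in the second half of this interval, so that half contains a switch $t$. Using $\beta_{j-1}\le\beta_j\big(1+\frac1{2(j-1)}\big)$, we find
\[
\theta_j-\theta_{j-1}=\frac{\rho_j\beta_j}{j-1}-2(\beta_{j-1}-\beta_j)\ge\frac{(\rho_j-1)\beta_j}{j-1}.
\]
Summing over $s<j\le t$ gives $\theta_t-\theta_s\ge\eta^2\beta_s/6$. A Taylor expansion gives $\Theta_t\ge\theta_t-Cc_0^2\beta_s$. For $c_0$ small enough, these two bounds contradict~\eqref{eq:switch}. This proves part~(b). \qed

\subsection{Proof of Theorem~\ref{thm:clt}}
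On $\good'$ and for $t\ge t_0$, we have $1/p_{a,t}=K+O(g/b)$. Then~\eqref{eq:Q} and~\eqref{eq:couple} give $\sqrt t\,(\xbar_{a,t}-\xbar_{\bullet,t})=K\zeta_{a,t}+O(\delta)$. Since $\sum_au_a=0$,
\begin{equation}
\label{eq:path}
\sqrt t\;u^\top\xbar_t=K\sum_au_a\zeta_{a,t}+O(\delta)=\sum_{s\le t}k_{s,t}\big(u^\top\mu+Ku_{A_s}\varepsilon_s\big)+O(\delta).
\end{equation}
At $t=T$ this is~\eqref{eq:repr}. The claims about $V_T$ follow from~\eqref{eq:var}, because $\kappa_s-1$ has the sign of $m_s-\mbar_s$.

Write $k_s=k_{s,T}$ and $k^*=\max_sk_s$. The martingale differences $Kk_su_{A_s}\varepsilon_s$ have total conditional variance $K^2\sum_au_a^2\sigma_a^2\sum_sk_s^2I_{a,s}$. Let $e_s=n_{a,s}-s/K$. Since $k_s\le C/\sqrt s$, the bound~\eqref{eq:hyp} gives $(k_s+k_{s+1})|e_s|\le C(k^*+g/b)\sqrt s$. By~\eqref{eq:kernel}, on $\good'$,
\[
\Big|\sum_{s\le T}k_s^2\Big(I_{a,s}-\frac1K\Big)\Big|=\Big|k_T^2e_T+\sum_{s<T}(k_s^2-k_{s+1}^2)e_s\Big|\le C\Big(k^*+\frac gb\Big)\to0 .
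\]
The total conditional variance therefore tends in probability to the constant $KV\sum_au_a^2\sigma_a^2$. The fourth moments sum to at most $C(k^*)^2V_T\to0$, which gives the Lindeberg condition. By the martingale central limit theorem~\cite[Corollary~3.1]{HH}, the sum converges to a centered normal law with that variance. Finally, $T\,\se_T(u)^2\to K\sum_au_a^2\sigma_a^2$ in probability, and~\eqref{eq:clt} follows. \qed

\subsection{Proof of Theorem~\ref{thm:strat}}
Condition~\eqref{A4} holds, and $\omega_s\le C\sqrt s$. Let $\mbar^{(j)}$ be the average of the trend over stratum $j$. Let $n_a^{(j)}$, $M_a^{(j)}$ and $D_a^{(j)}$ be the sums over that stratum of $I_{a,t}$, $I_{a,t}\varepsilon_t$ and $I_{a,t}(m_t-\mbar^{(j)})$. On $\good'$ we have $n_a^{(j)}=\frac T{JK}(1+O(Jg/b))$, and so
\begin{equation}
\label{eq:tilde}
\tilde\mu_a=\mu_a+\frac1J\sum_j\mbar^{(j)}+\frac KT\sum_j\big(1+O(Jg/b)\big)\big(M_a^{(j)}+D_a^{(j)}\big).
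\end{equation}

\subsubsection{The trend within the strata}
We show that $\sum_j|D_a^{(j)}|=o_p(\sqrt T)$. By~\eqref{eq:var} and~\eqref{A4}, $\Exs\zeta_{a,t}^2\le C$ for all $t$. Hence, by~\eqref{eq:E} and~\eqref{eq:couple}, the first stratum contributes
\[
D_a^{(0)}=D_{a,T_1}=\sqrt{T_1}\,z_{a,T_1}-\sum_{s\le T_1}\xi_{a,s}-E_{a,T_1}=O_p(\sqrt{T/J}).
\]

Now let $j\ge1$ and $s=T_j$. Then $T_{j+1}\le2s$ and $T_{j+1}-s\le Cs/j$. For $t\in(s,T_{j+1}]$, the recursion~\eqref{eq:rec} gives
\[
z_{a,t}-z_{a,s}=-\sum_{s<i\le t}\alpha_iz_{a,i-1}+\sum_{s<i\le t}\gamma_i\xi_{a,i}+\sum_{s<i\le t}\gamma_i(E_{a,i}-E_{a,i-1}).
\]
By~\eqref{A3}, on this stratum $\alpha_i\le C\kappa_s/s$, and both the maximum and the variation of $\gamma_i$ are at most $C\kappa_s/\sqrt s$. We bound the expected maximum over $t$ of the absolute value of each sum on $\good'$. The first contributes $C\kappa_s/j$, by~\eqref{eq:couple}. The second contributes $C\kappa_s/\sqrt j$, by Doob's inequality and $\Delta\le C/\sqrt T$. The third contributes $C\kappa_s\delta$, by summation by parts and~\eqref{eq:E}. Thus
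\[
\Exs\Big[1_{\good'}\max_{s<t\le T_{j+1}}|z_{a,t}-z_{a,s}|\Big]\le C\kappa_s\big(j^{-1/2}+\delta\big).
\]
In $D_a^{(j)}$ we may replace $I_{a,t}$ by $I_{a,t}-p_{a,s}$. The partial sums of these terms are
\[
\sum_{s<i\le t}(I_{a,i}-p_{a,s})=t(p_{a,t}-p_{a,s})=\frac{2t}{b\sqrt K}(z_{a,t}-z_{a,s}).
\]
If $v_j$ is the variation of the trend on stratum $j$, summation by parts gives
\[
\Exs\big[1_{\good'}|D_a^{(j)}|\big]\le C\,v_j\,\frac{T_j\,\kappa_{T_j}}b\,\big(j^{-1/2}+\delta\big).
\]
Group the strata as $\ell\le j<2\ell$, where $\ell<J$ is a power of two. Each group lies in $[T_\ell,2T_\ell]$. Within it, $\kappa_{T_j}\le C\kappa_{T_\ell}$ by~\eqref{A3}, and $\sum_jv_j\le C_0\beta_{T_\ell}/\kappa_{T_\ell}$ by~\eqref{A5}. The group therefore contributes at most $C\sqrt{T_\ell}\,(\ell^{-1/2}+\delta)$. The sum over all groups is at most $C\sqrt T\,(J^{-1/2}\log J+\delta)=o(\sqrt T)$.

\subsubsection{The noise}
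We have $\sum_j|M_a^{(j)}|=O_p(\sqrt{JT})$ and $J^{3/2}g/b\to0$. So~\eqref{eq:tilde} gives
\[
\sqrt T\,(u^\top\tilde\mu-u^\top\mu)=\frac K{\sqrt T}\sum_{t\le T}u_{A_t}\varepsilon_t+o_p(1).
\]
By stability and the martingale central limit theorem, the right side converges to $\Ncal(0,K\sum_au_a^2\sigma_a^2)$. Dividing by $\sqrt T\,\se_T(u)$ completes the proof. \qed

\section{Discussion}
\label{sec:disc}
With stationary rewards, stability lets an analyst treat UCB data as if the sample sizes had been fixed in advance. A common trend separates these two properties. The pull counts tolerate every bounded falling trend, and every rising trend up to a sharp threshold, but the law of the Wald statistic changes throughout this range. Balanced counts therefore do not certify the usual analysis. Above the threshold, the equal treatment of equal arms noted in~\cite{KZ} fails as well.

Several questions remain. We have not treated gaps beyond~\eqref{A4}, where the limiting allocation should solve an equation with memory. We have not treated the critical case $\lambda=1$ either. For $\lambda>1$ and $K\ge5$, balance is lost, but the convexity that determines the final allocation in Corollary~\ref{cor:linear}(b) fails. Finally, our error bounds decay only as a power of $\log T$, so a finite-sample theory would be useful.

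\appendix
\section{Proofs of Corollaries}

\subsection{Proof of Corollary~\ref{cor:linear}}
Here $\rho_t=\lambda(t-1)\sqrt t/T^{3/2}$.

(a) The trend is monotone, so~\eqref{A1}--\eqref{A4} hold by Lemma~\ref{lem:mono}. It remains to find the limit of $V_T$. Fix $\epsilon>0$. Uniformly for $x=t/T\in[\epsilon,1]$, we have $\kappa_t\to\kappa(x)=1/(1-\lambda x^{3/2})$ and $2t\alpha_t\to\kappa(x)$. Therefore
\[
\Phi_{t,T}^2\to\exp\Big(-\int_x^1\kappa(y)\frac{dy}y\Big)=v^{2/3},\qquad v=\frac{(1-\lambda)x^{3/2}}{1-\lambda x^{3/2}} .
\]
As $x$ runs from $0$ to $1$, so does $v$, and $\kappa(x)-1=\lambda v/(1-\lambda)$. By the first identity in~\eqref{eq:var}, the rounds before $\epsilon T$ contribute $O(\epsilon^{3/2})$ to the last sum in~\eqref{eq:var}. The other rounds form a Riemann sum. Letting $\epsilon\to0$, we get
\[
V_T-1\to\frac\lambda{1-\lambda}\int_0^1v\,d(v^{2/3})=\frac{2\lambda}{5(1-\lambda)} .
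\]

(b) The formula for $\rho_t$ shows that Theorem~\ref{thm:stab}(b) applies with $s=\lfloor T/(1+\eta)\rfloor$ and $\eta$ small.

Let $x_0=\lambda^{-2/3}$. For fixed $x'<x_0$, the trend that is held constant after round $x'T$ is monotone and satisfies~\eqref{A2}. It produces the same allocation up to that round. By Theorem~\ref{thm:stab}(a), every arm therefore has $\nu_a:=Kn_{a,t}/T\ge x_0-o_p(1)$, uniformly for $t\ge x_0T$.

Let $s=\lceil x_0T\rceil$ and $t=xT\ge s$. In units of $b\sqrt{K/T}$,
\[
\theta_s=\frac3{2\sqrt{x_0}}+o(1),\qquad \Theta_t=\frac{\lambda x}2+\frac1{Kx}\sum_a\sqrt{\nu_a}+o(1),\qquad\text{where }\sum_a\nu_a=Kx .
\]
By concavity, $\sum_a\sqrt{\nu_a}$ is smallest when all but one of the $\nu_a$ equal their lower bound. So~\eqref{eq:switch} shows that $\Psi(x)\le o_p(1)$ uniformly over switches $t\ge s$, where
\[
\Psi(x)=\frac{\lambda x^2}2+\frac{(K-1)\sqrt{x_0}+\sqrt{x_0+K(x-x_0)}}K-\frac{3x}{2\sqrt{x_0}} .
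\]
We have $\Psi(x_0)=\Psi'(x_0)=0$. For $K\le4$ and $x>x_0$,
\[
\Psi''(x)=x_0^{-3/2}-\frac K4\big(x_0+K(x-x_0)\big)^{-3/2}>0 .
\]
Thus $\Psi$ is positive and increasing on $(x_0,1]$, and there is no switch after round $(x_0+o_p(1))T$. This gives the stated counts, with $A_T$ as the winning arm. By Theorem~\ref{thm:stab}(b) and the counts just obtained, the allocation is unbalanced for any noise laws. The two remaining claims about the winner, that it is uniformly distributed and hence that no arm is stable, are made for identical arms, that is, when the noise laws also coincide. They then follow from the symmetry of the algorithm.

For $a\ne A_T$, Lemma~\ref{lem:env}(i) and~\eqref{eq:switch} give $U_{a,T}\le L_s\le\theta_s+o(\beta_s)$ on $\good$. Since $n_{a,T}=(1+o_p(1))s/K$, this means $\xbar_{a,T}\le\mbar_s+o_p(b/\sqrt T)$. The pooled mean is $\mbar_T+o_p(b/\sqrt T)$, which is larger by an amount of order $b/\sqrt T$. The winner's sample mean must then exceed the pooled mean. So the Wald statistic is at least $cb$ with probability tending to one. \qed

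\subsection{Proof of Corollary~\ref{cor:fixed}}
Note that $bT=\sqrt2\,\tau^{3/2}$. By~\eqref{eq:R}, $|R_t|\asymp t^2/T$ for $2\le t\le T$. Indeed, the lower bound holds on an initial fraction of the rounds because $f'(0)\ne0$, and afterwards because $|R_t|$ is nondecreasing.

(a) We have $\kappa_t\asymp1/(1+(t/\tau)^{3/2})$. Hence $\sum_t\gamma_t\asymp\sqrt\tau$, and~\eqref{A1}--\eqref{A4} hold. Also
\begin{equation}
\label{eq:tail}
\sum_{j>t}\big(\alpha_j+\gamma_j^2+\Delta\gamma_j\big)\le C\sqrt{\tau/t}\qquad\text{for }t\ge\tau .
\end{equation}
In particular $\Phi_{t,T}\ge c$ for $t\ge\tau$, and so $\sqrt T\,G_T=\sum_t\Phi_{t,T}\gamma_t\asymp\sqrt\tau$.

Uniformly for $x=t/\tau$ in compact subsets of $(0,\infty)$, we have $\kappa_t\to\kappa(x)=1/(1+c_fx^{3/2})$, where $c_f=|f'(0)|/\sqrt{2K}$. With~\eqref{eq:tail}, this gives
\[
\Phi_{t,T}^2\to\exp\Big(-\int_x^\infty\kappa(y)\frac{dy}y\Big)=v^{2/3},\qquad v=1-\kappa(x).
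\]
In the last sum of~\eqref{eq:var}, the rounds before $\epsilon\tau$ contribute $O(\epsilon^{3/2})$. The rounds after $\tau/\epsilon$ contribute $O(\sqrt\epsilon)$, by~\eqref{eq:tail}. Therefore
\[
V_T\to1-\int_0^1v\,d(v^{2/3})=\frac35 .
\]
If $\Delta=o(\tau^{-1/2})$, then $\sqrt T\,G_T\,u^\top\mu\to0$, and~\eqref{eq:clt} gives the limit of $Z_T(u)$.

Finally, let $t/\tau\to\infty$. We have $\zeta_{a,T}=\Phi_{t,T}\zeta_{a,t}+\sum_{j>t}k_{j,T}\xi_{a,j}$ and $\Exs\zeta_{a,t}^2\le C$. By~\eqref{eq:tail}, $\zeta_{a,T}-\zeta_{a,t}\to0$ in probability. Then~\eqref{eq:path} and~\eqref{eq:balance} give $Z_T(u)-Z_t(u)\to0$ in probability.

(b) We may take $f(0)=0$, so that $\mbar_t\asymp t/T$. Work on $\good$ and let $s=\lceil\tau\rceil$. Then $\beta_s\le\theta_s\le C\tau/T$. At a switch $t\ge s$, the bound~\eqref{eq:switch} gives $\mbar_t\le\Theta_t\le C\tau/T$, and so $t\le C\tau$.

For $a\ne A_T$ we have $\xbar_{a,T}+b/\sqrt{n_{a,T}}\le L_s\le o(1)$, while the pooled mean tends to $\int_0^1f>0$. Hence the sample mean of arm $A_T$ exceeds the pooled mean, and so exceeds $\xbar_{a,T}$ by at least $b/\sqrt{n_{a,T}}$. The standard error of this comparison is at most $C/\sqrt{n_{a,T}}$, so the Wald statistic is at least $cb$. \qed

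\section{Proofs of Technical Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:mono}}
Suppose the trend is nonincreasing. By~\eqref{eq:R}, $\gamma_s=1/(\sqrt s-\sqrt s\,\rho_s)$ is nonincreasing. The variation of $\kappa_s=\sqrt s\,\gamma_s$ on $[t,2t]$ is then at most $\sqrt{2t}\,\gamma_t+(\sqrt{2t}-\sqrt t)\gamma_t\le2\kappa_t$.

In the other two cases, the sequence $\sqrt s\,\rho_s$ starts at zero and has variation at most $C\sqrt t$ on $[1,2t]$. For a nondecreasing trend, this holds because the sequence is nondecreasing and at most $\sqrt s$. For a trend of variation $O(b/\sqrt T)$, it follows from~\eqref{eq:R}. Thus $\rho$ is bounded and has bounded variation on $[t,2t]$. The claim follows, since $\kappa_t\ge c$ and $|\kappa_{s+1}-\kappa_s|\le\eta^{-2}|\rho_{s+1}-\rho_s|$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}
We have $\kappa_s\le1/\eta$, and $\kappa_s\to1$ uniformly for $s\le t_0$ because $|\rho_s|\le C\sqrt s/b$. So $\alpha_1=1$, and for large $T$,
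\[
\frac{\kappa_s}{2s}\le\alpha_s\le\min\Big\{\frac{\kappa_s}s,\frac12\Big\}\qquad(s\ge2).
\]
This gives $0<\Phi_{s,t}\le1$, and $\Phi_{s,t}\ge e^{-2/\eta}$ when $t\le2s$. For $s\ge t_0$ we have $k_{s,T}\le C/\sqrt{t_0}$. For $s<t_0$, the bound $\alpha_j\ge1/(4j)$ on $[2,t_0]$ gives $k_{s,T}\le Cs^{-1/2}(s/t_0)^{1/4}$. Hence $\max_sk_{s,T}\to0$.

The first identity in~\eqref{eq:var} telescopes, since $\Phi_{s,t}\alpha_s=\Phi_{s,t}-\Phi_{s-1,t}$ and $\Phi_{0,t}=0$. For the second, put $x=1-\sqrt{1-1/t}$, so that $\alpha_t=\kappa_tx$ and $1/t=2x-x^2$. Then
\[
(1-\alpha_t)^2+\gamma_t^2=1+2\alpha_t(\kappa_t-1).
\]
So $S_t=\sum_{s\le t}k_{s,t}^2$ satisfies $S_1=1$ and $S_t-1=(1-\alpha_t)^2(S_{t-1}-1)+2\alpha_t(\kappa_t-1)$. Iterating gives the second identity, and the first then shows $S_t\le1+2/\eta$.

We turn to~\eqref{eq:kernel}. By~\eqref{A3}, $\kappa_s\le(1+C_0)\kappa_j$ for $s/2<j\le s$. Hence $\kappa_s\sqrt s\le C\sum_j\gamma_j$, and~\eqref{A4} gives $\omega_sk_{s,t}\le\kappa_s(1+\Delta\sqrt s)\le C$. Next, let $F_s=\Phi_{s,t}(1+\Delta\sqrt s)$. From
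\[
k_{s+1,t}-k_{s,t}=\Phi_{s+1,t}(\gamma_{s+1}-\gamma_s+\alpha_{s+1}\gamma_s)
\]
we get $\omega_s|k_{s+1,t}-k_{s,t}|\le CF_s\big(|\kappa_{s+1}-\kappa_s|+\kappa_s/s\big)$. We have $F_s\le CF_j$ for $s/2<j\le s$, and $\sum_{s/2<j\le s}1/j\ge1/2$. So~\eqref{A3} yields
\[
\sum_{s<t}F_s|\kappa_{s+1}-\kappa_s|\le C\sum_{j<t}\frac{F_j}j\sum_{j\le s<2j\wedge t}|\kappa_{s+1}-\kappa_s|\le C\sum_{j<t}\frac{F_j\kappa_j}j .
\]
Finally, $\sum_{j<t}F_j\kappa_j/j\le2\sum_{j\le t}\Phi_{j,t}\alpha_j+\Delta\sum_j\gamma_j\le2+C_0$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
For predictable $c_s$, the process $\exp\big(\sum_{s\le t}(c_s\varepsilon_s-B^2c_s^2/2)\big)$ is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^y$ with probability at most $e^{-y}$. If $|c_s|\le\bar c_s$ with $\bar c_s$ deterministic, it follows that
\begin{equation}
\label{eq:max}
\Prob\Big(\max_{t\le N}\Big|\sum_{s\le t}c_s\varepsilon_s\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2B^2\sum_{s\le N}\bar c_s^2}\Big).
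\end{equation}
The second bound in~\eqref{eq:good} fails with probability at most $2\sum_te^{-cg^2\sqrt t}\to0$. For the other bounds, cover $[1,T]$ by $O(\log T)$ ranges $(N/2,N]$ with $N\le T$. We show that on each range they fail with probability at most $Cb^2e^{-cg^2}$. This suffices, because $(\log T)^2e^{-cg^2}\to0$.

For $M_{a,t}$, apply~\eqref{eq:max} directly. The part of $\zeta_{a,t}$ that comes from $\mu_a$ is at most $C_0$ in absolute value, by~\eqref{A4}. The remaining part equals $\Phi_{t,N}^{-1}\sum_{s\le t}k_{s,N}(I_{a,s}-1/K)\varepsilon_s$. Here $\Phi_{t,N}\ge c$ and $\sum_sk_{s,N}^2\le C$, so~\eqref{eq:max} applies again.

For the third bound in~\eqref{eq:good}, let $x=\eta\beta_N/2$ and $y=g^2\sqrt{N/2}/b$, so that $xy=cg^2$. It suffices to show $M_t-M_s-x(t-s)\le y$ for all $s<t\le N$. Let $s'$ be the largest multiple of $\lceil N/b^2\rceil$ not exceeding $s$. Then
\[
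M_t-M_s-x(t-s)=\big[M_t-M_{s'}-x(t-s')\big]+\big[M_{s'}-M_s-x(s-s')\big]+2x(s-s').
\]
The last term is at most $2xN/b^2\le y/3$. For fixed $s'$, Ville's inequality with coefficients $\pm2x/B^2$ shows that each bracket ever exceeds $y/3$ with probability at most $e^{-2xy/(3B^2)}$. There are at most $b^2+1$ values of $s'$. \qed

\subsection{Proof of Lemma~\ref{lem:env}}
(i) Let $s$ be the last time in $[K,t]$ at which the largest index equals $L_t$. Then $s<t$. Arm $a'=A_{s+1}$ has index $L_t$ at time $s$. Every other index is at most $L_t$, and does not change until its arm is pulled. At each time in $(s,t]$ the largest index exceeds $L_t$. By induction, it is attained only by $a'$, and no other arm is pulled during $(s,t]$. Hence $a'=a$.

(ii) On $\good$, any two of the first $t$ rewards differ by at most $\Delta+C_0+2gt^{1/4}\le Cgt^{1/4}$. If $n_{a,t}=1$, then $U_{a,t}=U_{a,K}\ge L_K-Cgt^{1/4}$, and $L_K\ge L_t$. Otherwise, let $j\le t$ be the last round in which arm $a$ was pulled. Then $U_{a,j-1}\ge L_t$ and $U_{a,t}=U_{a,j}$, so the claim follows from~\eqref{eq:step}. \qed

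\end{document}
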